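\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\title{Optimal Policy Value Estimation Is Sublinear\\ for Every Context Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many rewards must be observed to estimate the value of the optimal policy to error $\eps$ in a $d$-dimensional linear contextual bandit with $K$ arms and bounded mean rewards, when the context distribution is arbitrary and unlabeled contexts are available. Up to a factor $O(K)$, the answer is $d/(\rho(d^{\Theta(\rho)}-1))$ with $\rho=\eps/\sqrt K$. For fixed $K$ this is $d^{1-\Theta(\eps/\sqrt K)}$ at constant accuracy and $\Theta(d/(\eps^2\log d))$ at high accuracy, and it is attained in polynomial time. For sub-Gaussian contexts we show that $\widetilde O(K^{3/2}\sqrt d/\eps^2)$ rewards suffice. The previous bound was exponential in $1/\eps$ and had been conjectured to be unimprovable. Finally, if Continuous LWE is hard, no polynomial-time algorithm that learns about the contexts from samples can attain this faster rate.
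\end{abstract}

\section{Introduction}

This paper asks when the value of the best policy in a linear contextual bandit can be estimated from fewer rewards than are needed to find a good policy. Finding an $\eps$-optimal policy with $d$ features takes order $d/\eps^2$ rounds in the worst case, even with two arms. A designer who could learn the optimal value sooner would know early whether the chosen features and actions are worth a full deployment. Estimates of this kind are also used in model selection~\cite{FKL}.

Kong, Valiant and Brunskill~\cite{KVB} introduced the problem, building on~\cite{KV}. They showed that $\widetilde O(K\sqrt d/\eps^2)$ rounds suffice in the disjoint model when the contexts are Gaussian with known covariance, or come from a known Gaussian mixture. Their method relies on the fact that, for Gaussian contexts, the optimal value is determined by the first two moments of the $K$ mean rewards.

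The closest later work is by Lee, Kong, Pacchiano, Muthukumar and Brunskill~\cite{Lee}. For well-conditioned sub-Gaussian features with known moments, they approximate the maximum by a polynomial and estimate each monomial by a U-statistic. This takes $\widetilde O(2^{C_K/\eps}\sqrt d/\eps^5)$ rounds. They conjecture that the exponential dependence on $1/\eps$ cannot be removed, and leave this as an open question~\cite[Section 3.2]{Lee}. They also prove $\Omega(d)$ lower bounds when their assumption of a known, well-conditioned covariance is dropped. To our knowledge, no sublinear bound was known for general context distributions, even known ones.

A separate literature treats functionals that are sums over independently observed coordinates. Polynomial approximation and moment matching give sharp rates for the $\ell_1$ norm~\cite{LNS,CL} and for populations of binomial parameters~\cite{TKV,VKVK}. These techniques essentially cover two-armed tabular bandits. They have recently been applied to the optimal value of independent Gaussian tasks~\cite{Koch} and of non-contextual linear bandits on the cube~\cite{Meisami}. A general linear contextual bandit has no such decomposition, and the same context may never appear twice.

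Our main result is that this does not matter. Up to factors of $K$ and a constant in the exponent, every context distribution is as easy as the tabular one, and we determine the resulting sample complexity. Our second result disproves the conjecture of~\cite{Lee}: for fixed $K$, the Gaussian rate $\sqrt d/\eps^2$ holds for all well-conditioned sub-Gaussian contexts. We then show that the cost of leaving the Gaussian setting is computational.

We keep the idea from~\cite{Lee} of estimating a smooth substitute for the maximum without bias. The exponential factor there comes from bounding the monomials separately. We use an exact variance formula that involves only the derivatives of the substitute at the true parameter, and we construct substitutes whose derivatives, averaged over the contexts, are small. Along the way we show that the best degree-$D$ approximation to the maximum on $[-1,1]^K$ has error $\Theta(\min(1,\sqrt K/D))$. This is the source of the exponent $\eps/\sqrt K$.

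\section{Problem Setting}

There are $K\ge2$ arms. In each round a context $x$ is drawn independently from $P$. The learner sees the matrix $\Phi_x$ with rows $\phi(x,a)^T$, where $\phi(x,a)\in\R^d$ and $d\ge2$, and pulls an arm $a$. The reward $y$ has a law that depends only on $(x,a)$, with mean $\phi(x,a)^T\theta$ and variance at most $1$. Write $\max u$ for the largest coordinate of a vector $u$. The goal is to estimate
\[
OPT=V_P(\theta),\qquad V_P(v)=\E_{x\sim P}[\max \Phi_xv].
\]
An \emph{unlabeled context} is a draw of $\Phi_x$ without a reward. Let $\Sigma=\Sigma_P=\frac1K\E[\Phi_x^T\Phi_x]$. We consider two classes of instances.

\paragraph{Bounded instances.} The only assumption is that $|\phi(x,a)^T\theta|\le1$ for all $x,a$. Nothing is assumed about $P$, $\Sigma$ or $\|\theta\|$.

\paragraph{Sub-Gaussian instances.} Fix a constant $\kappa\ge1$. A random vector $w$, not necessarily centered, is sub-Gaussian if $\|w^Tv\|_{L_q}\le\kappa\sqrt q\|v\|$ for all $v$ and all $q\ge1$. Our results cover both of the following models.
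\begin{itemize}
\item The \emph{shared} model of~\cite{Lee}: each $\phi(x,a)$ is sub-Gaussian, $\Sigma\succeq I/\kappa$, and $\|\theta\|\le\kappa$.
\item The \emph{disjoint} model of~\cite{KVB}: the context $x\in\R^d$ is sub-Gaussian, $\E[xx^T]\succeq I/\kappa$, and arm $a$ has mean $\beta_a^Tx$ with $\|\beta_a\|\le\kappa$. Here $\phi(x,a)=e_a\otimes x\in\R^{Kd}$ and $\theta=(\beta_1,\dots,\beta_K)$. Intercepts correspond to a constant coordinate of $x$.
\end{itemize}

The letters $c,C$ denote positive constants whose values may change. They are universal, except that they may depend on $\kappa$ for sub-Gaussian instances. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. Upper bounds are stated with success probability $0.9$. Taking the median of $O(\log(1/\delta))$ repetitions raises this to $1-\delta$.

\section{Summary of Results}

For $\eps\in(0,1)$ and $\gamma>0$, put
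\[
\rho=\frac{\eps}{\sqrt K},\qquad \Psi(\gamma)=\frac{d}{\rho\,(d^{\gamma\rho}-1)}.
\]

\begin{theorem}[Main result, arbitrary contexts]\label{thm:main}
There is an algorithm that, on every bounded instance, estimates $OPT$ to error $\eps$ with probability $0.9$ using
\[
T\le CK\,\Psi(c)
\]
rounds with uniformly random arms, together with $O(T^2)$ unlabeled contexts. It needs no other knowledge of $P$. For fixed $K$ it runs in time polynomial in $d$ and $1/\eps$.
\end{theorem}

Let $T^*$ be the smallest number of rounds with which an algorithm that knows $P$, and may choose arms adaptively, attains error $\eps$ with probability $2/3$ on every bounded instance.

\begin{theorem}[Lower bound for adaptive algorithms]\label{thm:lb}
For $d\ge C$, $\eps\le c$ and every $K\ge2$,
\[
T^*\ge \frac cK\,\Psi(C).
\]
If $K\ge\eps^2\log^2d$, then also $T^*\ge cd/(\eps^2\log d)$.
\end{theorem}

\begin{cor}[The two regimes]
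For fixed $K$ and fixed $\eps\le c$, we have $T^*=d^{1-\Theta(\eps/\sqrt K)}$ as $d\to\infty$, with universal constants in the exponent. For fixed $K$, large $d$ and $\eps\le1/\log d$, we have $T^*=\Theta(d/(\eps^2\log d))$.
\end{cor}

Thus, for fixed $K$, value estimation beats the $d/\eps^2$ cost of learning at every accuracy. The second part of Theorem~\ref{thm:lb} shows that the polynomial saving disappears once there are $\log^2 d$ arms.

Light tails allow a much faster rate.

\begin{theorem}[Main result, sub-Gaussian contexts]\label{thm:sg}
Let $K\le d$. On sub-Gaussian instances, $OPT$ can be estimated to error $\eps$ with probability $0.9$ using
\[
T=O\Big(\frac{K^{3/2}\sqrt d\,\log^2K}{\eps^2}\Big)
\]
rounds, given either $P$ or $O(Kd\log K/\eps^2)$ unlabeled contexts. If the instance is also bounded, and only the moments of $\Phi_x$ up to degree $O(\sqrt K/\eps)$ are known, then $O(K^3\sqrt d/\eps^2)$ rounds suffice.
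\end{theorem}

The last statement is in the setting of~\cite{Lee} and disproves their conjecture. The dependence on $d$ and $\eps$ is optimal, since $\Omega(\sqrt d/\eps^2)$ rounds are needed already for Gaussian contexts (see~\cite{KVB} and Appendix~\ref{app:lb}). For sub-Gaussian instances, sublinear estimation remains possible with no side information at all. This extends the unknown covariance result of~\cite{KVB} beyond Gaussians, with a weaker exponent.

\begin{theorem}[Unknown distribution, no unlabeled contexts]\label{thm:none}
There are $M\le(K/\eps)^{C}$ and $C_{K,\eps}$, independent of $d$, such that on sub-Gaussian instances $OPT$ can be estimated to error $\eps$ with probability $0.9$ from $C_{K,\eps}\,d^{1-1/M}$ rounds alone.
\end{theorem}

The estimator of Theorem~\ref{thm:sg} is not computationally efficient, and our last result shows why. The Continuous LWE problem in dimension $k$ is to distinguish between two sources of independent samples $(h,\zeta)$ with $h\sim N(0,I_k)$. In the null source, $\zeta$ is uniform modulo $1$ and independent of $h$. In the planted source,
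\[
\zeta=\sqrt k\,h^Ts+e \bmod 1,\qquad e\sim N(0,k^{-2}),
\]
for a hidden uniformly random unit vector $s$. Bruna, Regev, Song and Tang~\cite{BRST} proved that a polynomial-time distinguisher with constant advantage would give a polynomial-time quantum algorithm approximating worst-case lattice problems (GapSVP and SIVP) within polynomial factors.

\begin{theorem}[Computational lower bound]\label{thm:comp}
Assume that no such distinguisher exists. Fix $\alpha\in(0,1/4)$ and a sufficiently large $\kappa$. No polynomial-time algorithm, given $d/4$ rounds and any polynomial number of unlabeled contexts, estimates $OPT$ to error $d^{-\alpha}$ with probability $2/3$ on all two-armed sub-Gaussian instances.
\end{theorem}

By Theorem~\ref{thm:sg}, the same task takes only $O(d^{1/2+2\alpha})$ rounds when running time is unrestricted.

\section{The Estimators}

We replace the maximum at context $x$ by a smooth function $f_x:\R^K\to\R$ and estimate
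\[
F(\theta),\qquad\text{where } F(v)=\E_x[f_x(\Phi_xv)],
\]
without bias. The variance turns out to depend only on the norms $\|\nabla^kF(\theta)\|^2$. For a single context these grow like $d^k$. Averaging over contexts reduces this to $d^{k-1}$ for any distribution, and to $d^{k/2}$ for a sub-Gaussian one. The first saving allows a polynomial of degree $D$ to be estimated from about $d^{1-1/D}$ rounds. The second leads to $\sqrt d$.

In this section $P$ is known and $\Sigma$ is finite. We restrict to the range of $\Sigma$ and replace $\phi$ and $\theta$ by $\Sigma^{-1/2}\phi$ and $\Sigma^{1/2}\theta$. The rewards are unchanged, and now $\Sigma=I$. For a uniformly random arm $a$, the vector $z=y\,\phi(x,a)$ then has mean $\theta$.

\subsection{Main Algorithm}

\begin{algorithm}[ht]
\caption{Estimating $OPT$ [Theorems~\ref{thm:main} and~\ref{thm:sg}]}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a number $n>0$ and the function $F$.
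\STATE Draw $N\sim\mathrm{Poisson}(n)$. Play $N$ rounds with uniform arms and set $z_j=y_j\phi(x_j,a_j)$.
\STATE \textbf{Output:} $\displaystyle \hat F=\Big[\prod_{j=1}^N\Big(1+\frac1n\partial_{z_j}\Big)F\Big](0)=\sum_{S\subseteq[N]}n^{-|S|}\,\nabla^{|S|}F(0)[(z_j)_{j\in S}]$.
\end{algorithmic}
\end{algorithm}

Here $\partial_z$ is the derivative in direction $z$. To obtain a fixed budget we give up when $N>100n$, which has probability at most $0.01$.

The next proposition is an instance of the Fock space formula for Poisson processes~\cite{LP}. Related U-statistic expansions are used for smooth functionals in~\cite{CK}. We include a direct proof.

\begin{proposition}\label{prop:var}
Let $z_1,z_2,\dots$ be i.i.d.\ with mean $\theta$ and $\E[zz^T]\preceq\sigma^2I$. Suppose that $F$ is a polynomial, or that $\sup_v\|\nabla^kF(v)\|^2\le k!\,(n/4\sigma^2)^k$ for all $k\ge1$. Then $\E[\hat F]=F(\theta)$ and
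\[
\Var[\hat F]\le\sum_{k\ge1}\frac{\sigma^{2k}}{k!\,n^k}\,\|\nabla^kF(\theta)\|^2 .
\]
\end{proposition}

\begin{proof}
Let $A_k=\nabla^kF(0)$. Under either hypothesis, $F$ and its derivatives equal their Taylor series at $0$. The falling factorials of $N$ satisfy $\E[(N)_k]=n^k$, so $\E[\hat F]=\sum_kA_k[\theta^{\otimes k}]/k!=F(\theta)$. Also, every tensor $A$ of order $k$ satisfies
\begin{equation}\label{eq:tensor}
\E\big[A[z_1,\dots,z_k]^2\big]=\langle A,\E[zz^T]^{\otimes k}A\rangle\le\sigma^{2k}\|A\|^2 .
\end{equation}

Expand $\hat F^2$ as a sum over pairs $(S,S')$. There are $(N)_{k+i+j}/(k!\,i!\,j!)$ pairs with $|S\cap S'|=k$, $|S\setminus S'|=i$ and $|S'\setminus S|=j$. Taking expectations first over the $z_j$ and then over $N$ gives
\begin{align*}
\E[\hat F^2]&=\sum_{k,i,j}\frac{\E\big[A_{k+i}[z_1,\dots,z_k,\theta^{\otimes i}]\;A_{k+j}[z_1,\dots,z_k,\theta^{\otimes j}]\big]}{n^k\,k!\,i!\,j!}\\
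&=\sum_{k\ge0}\frac{\E\big[\nabla^kF(\theta)[z_1,\dots,z_k]^2\big]}{n^k\,k!}.
\end{align*}
For a polynomial the sums are finite. Otherwise, \eqref{eq:tensor} and $(k+i)!\le2^{k+i}k!\,i!$ bound the $(k,i,j)$ term by $O(2^{-k}b^{i+j}/\sqrt{i!\,j!})$ for some finite $b$, which justifies the rearrangements. The term $k=0$ is $F(\theta)^2$, and \eqref{eq:tensor} bounds the others.
\end{proof}

\subsection{Choosing $F$ for Arbitrary Contexts}

Let $\mathcal E_K(D)$ be the least uniform error with which a polynomial of total degree at most $D$ approximates $\max u$ on $[-1,1]^K$. The following two statements are proved in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:approx}
For all $K\ge2$ and $D\ge1$, $\;c\min(1,\sqrt K/D)\le\mathcal E_K(D)\le C\sqrt K/D$.
\end{proposition}

\begin{lemma}\label{lem:deriv}
Let $p$ have degree at most $D\ge1$, with $|p(u)-\max u|\le\eta$ on $[-2,2]^K$. Then for $u,w\in[-1,1]^K$ and $k\ge1$,
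\[
|\nabla^kp(u)[w^{\otimes k}]|\le(2+16\eta D)\,kD^{k-1}.
\]
\end{lemma}

By rescaling, for each $D\ge0$ we can fix a polynomial $p_D$ of degree at most $D$ with error at most $C\sqrt K/(D+1)$ on $[-2,2]^K$. We take $p_0=0$. Lemma~\ref{lem:deriv}, polarization (Fact~\ref{fact:polar}) and $k\le2^{k-1}$ give
\begin{equation}\label{eq:multi}
|\nabla^kp_D(u)[w_1,\dots,w_k]|\le C\sqrt K\,(6D)^{k-1}\prod_i\|w_i\|_\infty\qquad\text{for }u\in[-1,1]^K .
\end{equation}

To handle heavy tails, we use a lower degree on contexts with long features. For an integer $D\ge1$, set
\[
\omega_x=\max\Big(1,\frac{\|\Phi_x\|}{\sqrt{Kd}}\Big),\qquad D_x=\lfloor D/\omega_x\rfloor,\qquad F(v)=\E_x[p_{D_x}(\Phi_xv)].
\]
Only contexts with $\omega_x\le D$ contribute, so $F$ is a well-defined polynomial of degree at most $D$.

\begin{proposition}\label{prop:mse}
On a bounded instance, Algorithm~\ref{alg} with this $F$ satisfies
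\[
\E[(\hat F-OPT)^2]\le\frac{CK}{D^2}+\frac{CK^2}{n}\Big(1+\frac{200KDd}{n}\Big)^D .
\]
\end{proposition}

\begin{proof}
Since $\E\|\Phi_x\|^2\le Kd$, we have $\E[\omega_x]\le2$. Since $D_x+1>D/\omega_x$, the bias $|F(\theta)-OPT|$ is at most $C\sqrt K/D$.

Fix $k\ge1$, let $g_2,\dots,g_k$ be independent standard Gaussian vectors, and put
\[
h_x=\nabla^kp_{D_x}(\Phi_x\theta)[\,\cdot\,,\Phi_xg_2,\dots,\Phi_xg_k]\in\R^K .
\]
Then $\|\nabla^kF(\theta)\|^2=\E_g\|\E_x[\Phi_x^Th_x]\|^2$. For every unit vector $v$, Cauchy--Schwarz and $\Sigma=I$ give
\[
(\E_x[v^T\Phi_x^Th_x])^2\le\E_x\|\Phi_xv\|^2\;\E_x\|h_x\|^2=K\,\E_x\|h_x\|^2 .
\]
This is the step that saves a factor $d$. By \eqref{eq:multi}, $\|h_x\|\le\|h_x\|_1\le C\sqrt K(6D_x)^{k-1}\prod_{i\ge2}\|\Phi_xg_i\|$. Using $\E_g\|\Phi_xg_i\|^2=\|\Phi_x\|^2$ and $D_x\|\Phi_x\|\le D\sqrt{Kd}$, we obtain
\[
\|\nabla^kF(\theta)\|^2\le CK^2\,(36D^2Kd)^{k-1}.
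\]
Since $\E[y^2\mid x,a]\le2$, Proposition~\ref{prop:var} applies with $\sigma^2=2$ and yields
\[
\Var[\hat F]\le\frac{CK^2}n\sum_{j=0}^{D-1}\frac{D^j}{j!}\Big(\frac{72KDd}n\Big)^j .
\]
Now use $D^j/j!\le e^j\binom Dj$, the bound $72e<200$, and the binomial theorem.
\end{proof}

Appendix~\ref{app:main} chooses $n$ and $D$ and removes the knowledge of $P$.

\subsection{Choosing $F$ for Sub-Gaussian Contexts}

The mean rewards may now be unbounded, so we approximate the maximum on all of $\R^K$. Gaussian smoothing alone gives a divergent variance bound. We therefore combine it with a band-limited kernel. Let $r=\lceil\log K\rceil+1$ and $B=2r/\eps$. Let $\xi\in\R^K$ have independent coordinates with density proportional to $(\sin t/t)^{2r}$, let $g\sim N(0,I_K)$ be independent of $\xi$, and set
\[
f(u)=\E[\max(u+\eps\xi+g/B)],\qquad F(v)=\E_x[f(\Phi_xv)].
\]

\begin{lemma}\label{lem:f}
For all $u\in\R^K$ and $k\ge1$, $\;|f(u)-\max u|\le5\eps$ and $\|\nabla^kf(u)\|^2\le B^{2k-2}\min(k!,K^k)$.
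\end{lemma}

\begin{proposition}\label{prop:sg}
On a sub-Gaussian instance with $K\le d$, we have $\E[zz^T]\preceq CI$, and for all $v$ and $k\ge1$,
\[
\|\nabla^kF(v)\|^2\le B^{-2}\,k!\,(CB^2K^{3/2}\sqrt d)^k .
\]
\end{proposition}

Both are proved in Appendix~\ref{app:sg}. Take $n$ to be a large constant times $B^2K^{3/2}\sqrt d$. By Proposition~\ref{prop:var}, the variance is at most $B^{-2}\sum_{k\ge1}4^{-k}\le\eps^2$, and the bias is at most $5\eps$. After rescaling $\eps$, Chebyshev's inequality proves Theorem~\ref{thm:sg} for known $P$.

\section{Conclusion}

With bounded mean rewards and access to unlabeled contexts, sublinear estimation of the optimal value needs no assumption on the context distribution. Sub-Gaussian tails restore the rate $\sqrt d/\eps^2$, though under a lattice assumption not in polynomial time. Our bounds leave two gaps. Theorems~\ref{thm:main} and~\ref{thm:lb} do not identify the constant in the exponent or the exact power of $K$. In the disjoint model, Theorem~\ref{thm:sg} exceeds the Gaussian bounds of~\cite{KVB} by a factor $\widetilde O(\sqrt K)$, and we do not know whether this factor is necessary.

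\appendix

\section{Proofs of Lemma~\ref{lem:deriv} and Proposition~\ref{prop:approx}}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Consider the polynomial $q(t)=(p(u+tw)-p(u))/t$, and let $M=\max_{[-1,1]}|q|$. We have $|tq(t)|\le2\eta+|t|$ on $[-1,1]$, so $|q(t)|\le1+8\eta D$ when $1/(4D)\le|t|\le1$. For $|t|\le1/(4D)$, Fact~\ref{fact:bern} gives $|q'(t)|\le2DM$. Hence $M\le1+8\eta D+M/2$, that is, $M\le2+16\eta D$. Finally $\nabla^kp(u)[w^{\otimes k}]=k\,q^{(k-1)}(0)$, and $|q^{(k-1)}(0)|\le D^{k-1}M$ by Fact~\ref{fact:bern}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}, upper bound]
Call a polynomial a \emph{coin} if it maps $[-1,1]^K$ into $[0,1]$, and regard its value at $u$ as a probability of heads. If a procedure tosses coins adaptively, its expected output is a polynomial in $u$. The degree is at most the largest sum of the degrees of the coins tossed in one run.

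\emph{Step 1: a threshold test.} Fix $s<s'$ in $[-1,1]$ and let $\Delta=s'-s$. We construct a coin $G$ of degree $O(\sqrt K/\Delta)$ such that
\[
G(u)\le0.02\ \text{ if }\max u\le s,\qquad G(u)\ge0.2\ \text{ if }\max u\ge s'.
\]
The recursion below is a polynomial form of the search algorithm of H{\o}yer, Mosca and de Wolf~\cite{HMW}.

Approximate within $1/6$ the ramp that rises from $1/6$ at $s$ to $5/6$ at $s'$. By Fact~\ref{fact:jackson}, this gives a univariate coin of degree $O(1/\Delta)$ that is at most $1/3$ on $[-1,s]$ and at least $2/3$ on $[s',1]$. Put $\delta_j=2^{-j}/100$. Majority votes give coins $h_j$ of degree $O((j+1)/\Delta)$ that are at most $\delta_j$ on $[-1,s]$ and at least $1-\delta_j$ on $[s',1]$. Define
\[
w_{0,a}=\frac{h_0(u_a)}K,\qquad\alpha_j=\sum_aw_{j,a},\qquad w_{j+1,a}=(3-4\alpha_j)^2\,h_{j+1}(u_a)\,w_{j,a}.
\]
The map $\alpha\mapsto\alpha(3-4\alpha)^2$ sends $[0,1]$ into itself, so every $\alpha_j$ is a coin. Each step triples the degree and adds $O((j+1)/\Delta)$, so $\deg\alpha_j=O(3^j/\Delta)$. Let $J=\lceil\log_9K\rceil$ and $G=1-\prod_{j=0}^J(1-\alpha_j)$. This is a coin of degree $O(\sqrt K/\Delta)$.

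If $\max u\le s$, then $\alpha_0\le0.01$ and $\alpha_{j+1}\le0.09\,\alpha_j$, so $G\le0.02$. Now let $u_a\ge s'$ for some $a$. If $\sum_{j\le J}\alpha_j<1/4$, then
\[
\alpha_J\ge w_{J,a}\ge\frac{9^J}K\prod_{j<J}\Big(1-\frac43\alpha_j\Big)^2\prod_{j\le J}(1-\delta_j)\ge\frac13\cdot0.98>\frac14,
\]
a contradiction. Hence $G\ge1-e^{-1/4}>0.2$.

\emph{Step 2: locating the maximum.} Fix $L\ge0$ and start from $I_0=[-1,1]$. At stage $l<L$, let $s<s'$ trisect $I_l$, which has length $\ell_l=2(2/3)^l$. Toss $G$ a total of $O(L-l)$ times, so as to distinguish $\max u\le s$ from $\max u\ge s'$ with error probability at most $2^{-(L-l)}$. To form $I_{l+1}$, discard the top third after the first answer and the bottom third after the second. Output the midpoint of $I_L$.

The value $\max u$ is discarded at stage $l$ with probability at most $2^{-(L-l)}$, and the final error is then at most $\ell_l$. So the expected error is at most $\ell_L+\sum_{l<L}2^{-(L-l)}\ell_l\le4\ell_L$. The expected output is a polynomial of degree $\sum_{l<L}O((L-l)\sqrt K/\ell_l)=O(\sqrt K/\ell_L)$, and of degree $0$ if $L=0$. Take the largest $L$ for which this bound is at most $D$.
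\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}, lower bound]
Restricting to $u=(t,0,\dots,0)$ and using Fact~\ref{fact:jackson} gives $\mathcal E_K(D)\ge c/D$. We may therefore assume that $K$ exceeds a large constant.

Let $p$ have degree at most $D$ and error $\eta=2\mathcal E_K(D)$ on $[-2,2]^K$. If $\eta>0.1$ we are done. Otherwise put $\Delta=10\eta$ and $A=\Delta D$. For $b\in\{0,1\}^K$, the polynomial $p(\Delta b)/\Delta$ is within $0.1$ of $\mathrm{OR}(b)$. By Lemma~\ref{lem:deriv} at $u=0$, its homogeneous parts of degree above $k_0$ contribute at most
\[
(2+2A)\sum_{j\ge k_0}\frac{A^j}{j!}\le(2+2A)\,e^{eA-k_0}.
\]
This is below $0.1$ for some $k_0=O(1+A)$. Removing these parts leaves a polynomial of degree $k_0$ within $0.2$ of OR. By Fact~\ref{fact:or}, $1+A\ge c\sqrt K$. Since $K$ is large, $\eta D\ge c\sqrt K$.
\end{proof}

\section{Proof of the Upper Bound for Arbitrary Contexts}\label{app:main}

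\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $P$ be known and finitely supported. In Proposition~\ref{prop:mse}, take
\[
D=\lceil C_1/\rho\rceil,\qquad n=\frac{200KDd}{d^{1/(2D)}-1},
\]
so that $(1+200KDd/n)^D=\sqrt d$. By convexity, $d^{1/(2D)}-1\le\sqrt d/D$, so $n\ge200KD^2\sqrt d$. The mean squared error is therefore at most $CK/D^2$, which is at most $\eps^2/100$ when $C_1$ is large. With a budget of $T=\lceil100n\rceil\le CK\Psi(c)$ rounds, the error is at most $\eps$ with probability $0.98$. The budget does not depend on $P$.

Now let $P$ be arbitrary and unknown. Play $T$ rounds with uniform arms, and add unlabeled contexts to form a pool of $m=100T^2$ contexts \emph{that includes the $T$ labeled ones}. Let $\hat P$ be the uniform distribution on the pool. Run the algorithm above on the $T$ labeled rounds as if the context distribution were $\hat P$.

Compare this with an ideal experiment in which the pool is drawn first, and each labeled round uses an independent uniform index into the pool. Since $(\hat P,\theta)$ is a bounded instance, the ideal experiment estimates $V_{\hat P}(\theta)$ to error $\eps$ with probability $0.98$. The indices are distinct with probability at least $1-T^2/m=0.99$. Conditioned on that event, $\hat P$ and the labeled rounds have the same joint law as in the real experiment. So the real experiment succeeds with probability $0.97$. By Chebyshev's inequality, $|V_{\hat P}(\theta)-V_P(\theta)|>\eps$ has probability at most $1/(m\eps^2)\le0.01$. Replacing $\eps$ by $\eps/2$ gives the stated guarantee.

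For the running time, observe that
\[
\hat F=\frac1m\sum_{x\text{ in the pool}}\Big[\prod_{j\le N}\Big(1+\frac1n\partial_{\Phi_xz_j}\Big)p_{D_x}\Big](0).
\]
Each factor acts on a polynomial with at most $(D+1)^K$ coefficients. The polynomials $p_{D_x}$ are given explicitly in Appendix~\ref{app:approx}, by a search tree with $\mathrm{poly}(D)$ leaves.
\end{proof}

\section{Proofs of the Upper Bounds for Sub-Gaussian Contexts}\label{app:sg}

\subsection{Proofs of Lemma~\ref{lem:f} and Proposition~\ref{prop:sg}}

\begin{proof}[Proof of Lemma~\ref{lem:f}]
Since $\int(\sin t/t)^{2r}dt\ge2(\sin1)^{2r}$, we have $\Pr(|\xi_a|>s)\le(\sin1)^{-2r}s^{1-2r}$. Integrate over $s\ge2$ and use $(2\sin1)^2>e$ to get
\[
\E\|\xi\|_\infty\le2+2K(2\sin1)^{-2r}\le4.
\]
Also $\E[\max g]/B\le\sqrt{2\log K}/B\le\eps$. Thus $f(u)\le\max u+5\eps$. Jensen's inequality gives $f(u)\ge\max u$.

The gradient of the maximum is a unit vector almost everywhere. Hence $\nabla f(u)=\E[H(u+g/B)]$ for a vector field $H$ with $\|H\|\le1$. Parseval's identity for the Hermite expansion of $g\mapsto H(u+g/B)$ reads
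\[
\sum_{k\ge1}\frac{\|\nabla^kf(u)\|^2}{(k-1)!\,B^{2k-2}}=\E\|H(u+g/B)\|^2\le1 .
\]
This proves the bound with $k!$.

The characteristic function of $\eps\xi$ is supported in $[-B,B]^K$. For a unit vector $w$, the function $w^T\nabla f$ is therefore bounded by $1$ and has spectrum in that cube. By Fact~\ref{fact:bern}, $\|\partial_{a_2}\cdots\partial_{a_k}\nabla f(u)\|\le B^{k-1}$. Summing the squares over $a_2,\dots,a_k$ proves the bound with $K^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sg}]
Whitening changes $\kappa$ to another constant. In the disjoint model it produces $\phi(x,a)=\sqrt K\,e_a\otimes x$ with $\E[xx^T]=I$.

In the shared model, $\E(z^Tv)^2\le\E[(1+(\phi^T\theta)^2)(\phi^Tv)^2]\le C\|v\|^2$ by Cauchy--Schwarz. In the disjoint model, the middle expression equals $\sum_a\E[(1+(x^T\beta_a)^2)(x^Tv_a)^2]$, which is again at most $C\|v\|^2$.

Let $w\in\R^d$ be sub-Gaussian. Using a $\frac12$-net of the sphere of size $5^d$,
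\begin{equation}\label{eq:norm}
\big\|\,\|w\|\,\big\|_{L_k}\le\big\|\,\|w\|\,\big\|_{L_{d+k}}\le2\cdot5^{d/(d+k)}\,C\sqrt{d+k}\le C\sqrt{d+k}.
\end{equation}
So independent sub-Gaussian vectors satisfy $\|w^Tw'\|_{L_k}\le C\sqrt{k(d+k)}$. For independent contexts $x,x'$, it follows that
\begin{equation}\label{eq:gram}
\E\|\Phi_x\Phi_{x'}^T\|_{\rm op}^k\le\big(CK\sqrt{k(d+k)}\big)^k .
\end{equation}
Indeed, in the disjoint model $\Phi_x\Phi_{x'}^T=K(x^Tx')I_K$. In the shared model, bound the operator norm by the Frobenius norm and apply Minkowski's inequality in $L_{k/2}$ to the $K^2$ squared entries. The case $k=1$ follows from $k=2$.

Differentiating under the expectation and writing the square with two independent contexts,
\begin{equation}\label{eq:two}
\|\nabla^kF(v)\|^2=\E\big\langle\nabla^kf(\Phi_xv),\,(\Phi_x\Phi_{x'}^T)^{\otimes k}\,\nabla^kf(\Phi_{x'}v)\big\rangle .
\end{equation}
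By Lemma~\ref{lem:f} and \eqref{eq:gram}, this is at most $B^{2k-2}\min(k!,K^k)\,(CK\sqrt{k(d+k)})^k$. Recall that $k^k\le e^kk!$. For $k\le d$, bound the minimum by $\sqrt{k!\,K^k}$ to get the claim. For $k>d$, bound it by $K^k$ to get $B^{-2}k!\,(CB^2K^2)^k$, and use $K\le d$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:sg}}

\paragraph{Known moments.} Use $F(v)=\E[p_D(\Phi_xv)]$ with $D=\lceil C_1\sqrt K/\eps\rceil$. The whitening and the coefficients of $F$ are determined by the moments up to degree $D$. Applying \eqref{eq:multi} to each entry gives $\|\nabla^kp_D(\Phi_x\theta)\|^2\le CK^{k+1}(6D)^{2k-2}$. Then \eqref{eq:gram} and \eqref{eq:two} give
\[
\|\nabla^kF(\theta)\|^2\le\frac{CK}{D^2}\,k!\,(CK^2D^2\sqrt d)^k .
\]
By Proposition~\ref{prop:var}, a choice $n=O(K^2D^2\sqrt d)=O(K^3\sqrt d/\eps^2)$ gives mean squared error at most $CK/D^2\le\eps^2/100$.

\paragraph{Unlabeled contexts.} The empirical distribution is not sub-Gaussian with a constant parameter, so we replace it by a distribution that is. We work in the original coordinates and may assume that $\eps$ is small. In the shared model, let $|v|=\|v\|$ and $S_P=\Sigma_P$. In the disjoint model, let $|v|=\max_a\|v_a\|$ and $S_P=\E[xx^T]$.

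The variable $\max\Phi_xv-\max\Phi_xv'$ has sub-Gaussian norm at most $C\sqrt{\log K}\,|v-v'|$. Let $\hat P$ be the empirical distribution of $m\ge d$ unlabeled contexts. Dudley's inequality, on a ball of dimension at most $Kd$, and the standard covariance bound~\cite{Ver} give
\[
\E\sup_{|v|\le2\kappa}|V_{\hat P}(v)-V_P(v)|\le C\sqrt{\frac{Kd\log K}m},\qquad \E\|S_{\hat P}-S_P\|_{\rm op}\le C\sqrt{\frac dm}.
\]
For $m=CKd\log K/\eps^2$, with probability $0.99$ these deviations are at most $\eps$ and $\eps/\sqrt{\log K}$ respectively. Choose any distribution $Q$ that satisfies the model's assumptions on the contexts and is this close to $\hat P$ in both senses. One exists, since $P$ qualifies.

Run Algorithm~\ref{alg} on fresh rounds, with the whitening and $F$ computed from $Q$. The vector $z=y\,\Sigma_Q^{-1/2}\phi(x,a)$ has second moment at most $CI$ and mean $\Sigma_Q^{1/2}\theta'$, where $\theta'=\Sigma_Q^{-1}\Sigma_P\theta$. Proposition~\ref{prop:var} uses nothing else about $z$, so the output is within $C\eps$ of $V_Q(\theta')$ with probability $0.98$. Finally, $|\theta'-\theta|\le C\eps/\sqrt{\log K}$, so $|\theta'|\le2\kappa$ and
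\[
|V_Q(\theta')-V_P(\theta)|\le2\eps+|V_P(\theta')-V_P(\theta)|\le C\eps .
\]
Rescaling $\eps$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:none}}

A disjoint instance is a shared instance in dimension $Kd$ with parameter $K\kappa$. The degrees below are polynomial in $\kappa$, so it suffices to treat the shared model. We do not whiten. As in~\cite{KV,KVB}, we approximate $\Sigma^{-1}$ by a polynomial in $\Sigma$.

\emph{Approximation.} Let $b=\E[y\phi]=\Sigma\theta$. The spectrum of $\Sigma$ lies in $[1/\kappa,2\kappa^2]$. A truncated Neumann series therefore gives a polynomial $q$ of degree $O(\kappa^3\log(K\kappa/\eps))$ such that $\theta'=q(\Sigma)b$ satisfies $\|\theta'\|\le\kappa$ and $|V_P(\theta')-OPT|\le\eps$.

Let $p$ be the Taylor polynomial of $f$ at $0$ of degree $D-1$. By Lemma~\ref{lem:f} and $\E\|\Phi_x\theta'\|^D\le(\kappa^2\sqrt{KD})^D$,
\[
\E|(f-p)(\Phi_x\theta')|\le B^{-1}\big(e\kappa^2KB/\sqrt D\big)^D\le\eps\qquad\text{for }D=\lceil(e\kappa^2KB)^2\rceil .
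\]
It remains to estimate $\E[p(\Phi_x\theta')]$. From here on, constants may depend on $K$ and $\eps$.

\emph{Estimation.} The target is a fixed linear combination of terms $\E_x\prod_i\phi(x,a_i)^T\Sigma^{l_i}b$. Each term is the mean of a kernel
\[
h=\prod_i\phi(x_0,a_i)^TW_i,\qquad W_i=(\phi_{i,1}\phi_{i,1}^T)\cdots(\phi_{i,l_i}\phi_{i,l_i}^T)\,y_{i,l_i+1}\,\phi_{i,l_i+1}.
\]
Here the index $0$ and the pairs $(i,j)$ label independent rounds with uniform arms. There are at most $M=1+D(1+\deg q)$ of them. Estimate the term by the U-statistic of $h$ on $T$ rounds. By Hoeffding's variance formula~\cite{Hoe}, its variance is at most $C\sum_{A\ne\emptyset}T^{-|A|}\,\E[\E[h\mid A]^2]$, where $A$ ranges over sets of arguments of $h$. We claim that
\begin{equation}\label{eq:proj}
\E[\E[h\mid A]^2]\le Cd^{|A|-1}.
\end{equation}

Let $j_i$ be the number of rounds of $W_i$ that belong to $A$, and let $\bar W_i=\E[W_i\mid A]$. If $j_i=0$, then $\bar W_i$ is deterministic with norm at most $C$. If $j_i\ge1$, then $\E[\bar W_i\bar W_i^T]\preceq Cd^{j_i-1}I$. To see this, build the product from the right. The last factor is either $b$ or a vector with second moment at most $CI$. Any other round outside $A$ multiplies by $\Sigma$. For a round in $A$, use $\E[(v^T\phi)^2(\phi^TW)^2]\le C\|v\|^2\,\E\|W\|^2$, valid for $W$ independent of $\phi$.

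Let $s$ be the number of indices with $j_i\ge1$, and define
\[
U=\Big(\prod_{i:\,j_i=0}\phi(x_0,a_i)^T\bar W_i\Big)\bigotimes_{i:\,j_i\ge1}\phi(x_0,a_i),\qquad\bar U=\E[U\mid A].
\]
Then $\E[h\mid A]=\langle\bar U,\bigotimes_{j_i\ge1}\bar W_i\rangle$. By independence, its second moment is at most $Cd^{\sum_ij_i-s}\,\E\|\bar U\|^2$. There are two cases.
\begin{enumerate}
\item If $0\in A$, then $\sum_ij_i=|A|-1$, and $\E\|U\|^2\le Cd^s$ by H\"older's inequality and \eqref{eq:norm}.
\item If $0\notin A$, then $\sum_ij_i=|A|$ and $s\ge1$. Write $U=\phi\otimes U'$. Cauchy--Schwarz, applied to each entry of $U'$, gives $\|\E U\|^2\le C\,\E\|U'\|^2\le Cd^{s-1}$.
\end{enumerate}
This proves \eqref{eq:proj}. For $T\ge C'd^{1-1/M}$ with $C'\ge1$, we have $d^{j-1}/T^j\le1/C'$ for $1\le j\le M$. A large $C'$ makes the total variance at most $\eps^2/10$, and rescaling $\eps$ finishes the proof.\qed

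\section{Minimax Lower Bounds for Adaptive Algorithms}\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We use moment-matching priors, as in~\cite{LNS,CL,TKV}. The role of $\sqrt K$ parallels approximate inclusion-exclusion~\cite{LN}. It suffices to find two priors on bounded instances, with a common $P$, such that:
\begin{enumerate}
\item the prior means of $OPT$ differ by at least $8\eps$;
\item under each prior, $OPT$ is within $\eps$ of its mean with probability $0.99$;
\item for every $T$-round algorithm, the two laws of the transcript are within total variation $0.1$.
\end{enumerate}
A successful estimator would then give a test whose two error probabilities sum to less than $0.7$, whereas (3) forces the sum to be at least $0.9$. Below, $c_0$ is a constant valid in the lower bounds of Proposition~\ref{prop:approx} and Fact~\ref{fact:jackson}, and $c_1$ is small in terms of $c_0$.

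\emph{Case 1: $\eps\ge c_1/\log d$.} Let
\[
K'=\min(K,\lceil\eps^2\log^2d\rceil+1),\qquad S=\lfloor d/K'\rfloor,\qquad L=\lfloor c_0\sqrt{K'}/(4\eps)\rfloor .
\]
Then $S\ge\sqrt d$, $L\ge1$ and $\mathcal E_{K'}(L)\ge4\eps$. Fact~\ref{fact:dual} gives laws $\nu_0,\nu_1$ on $[-1,1]^{K'}$ with equal moments up to degree $L$, whose expected maxima differ by at least $8\eps$.

Let the context $s$ be uniform on $[S]$. For $a\le K'$, let the features $\phi(s,a)$ be distinct basis vectors, and let the remaining arms copy arm $1$. Rewards are $\pm1$ with mean $\theta_{s,a}$. Under prior $i$, the blocks $\theta_s\in[-1,1]^{K'}$ are i.i.d.\ from $\nu_i$. Then (1) holds, and (2) holds because $\Var[OPT]\le1/S=o(\eps^2)$.

Suppose $T\le SLd^{-1/L}/(10e)$. Some context occurs more than $L$ times with probability at most $S(eT/(SL))^L\le0.1$. Fix a context sequence for which this does not happen. The probability of any sequence of arms and rewards is $\prod_t(1+y_t\theta_{s_t,a_t})/2$ times a factor that does not depend on $\theta$. This polynomial has degree at most $L$ in each block, so it has the same mean under both priors. Hence (3) holds, and
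\[
T^*\ge\frac{cd}{\eps\sqrt{K'}}\,d^{-C\eps/\sqrt{K'}} .
\]
If $K<\eps^2\log^2d$, then $K'=K$ and $\rho\log d>1$, and the bound is at least $c\Psi(C)/K$. Otherwise $\sqrt{K'}=\Theta(\eps\log d)$, and the bound is at least $cd/(\eps^2\log d)$. This suffices, since $\Psi(C)/K\le d/(\eps^2\log d)$ for $C\ge1$.

\emph{Case 2: $\eps<c_1/\log d$.} We again show that $T^*\ge cd/(\eps^2\log d)$. Let
\[
L=\lceil4\log d\rceil,\qquad\lambda=8\eps L/c_0\le1/e,\qquad t=\lfloor L/(e\lambda)^2\rfloor\ge L .
\]
Facts~\ref{fact:jackson} and~\ref{fact:dual} give laws $\nu_0,\nu_1$ on $[-\lambda,\lambda]$ with $L$ equal moments, under which the means of $\max(u,0)$ differ by at least $8\eps$. Let $s$ be uniform on $[d]$ and $\phi(s,1)=e_s$, with rewards $\pm1$. The other arms have zero features and zero rewards. Draw the $\theta_s$ i.i.d.\ from $\nu_i$. Then (1) holds, and (2) holds because $\Var[OPT]\le\lambda^2/d=o(\eps^2)$.

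Suppose $T\le dt/e^2$. Some context occurs more than $t$ times with probability at most $de^{-t}\le d^{-3}$. Otherwise the transcript can be simulated from a table of $t$ rewards of arm $1$ for each context. Relative to the uniform law on $\{\pm1\}^t$, one row of the table has density $\sum_{A\subseteq[t]}\E_{\nu_i}[u^{|A|}]\prod_{j\in A}y_j$. By Cauchy--Schwarz and Parseval, the squared total variation between the two laws of a row is at most
\[
\sum_{k>L}\binom tk\lambda^{2k}\le\sum_{k>L}\Big(\frac{et\lambda^2}k\Big)^k\le\sum_{k>L}e^{-k}\le d^{-4}.
\]
The two tables are thus within total variation $1/d$, which gives (3). Hence $T^*\ge dt/e^2\ge cd/(\eps^2\log d)$.
\end{proof}

\paragraph{The Gaussian lower bound.} For completeness we recall the standard argument~\cite{ITV,KV} that $\Omega(\sqrt d/\eps^2)$ rounds are needed for small $\eps$. Let $\phi(x,1)=-\phi(x,2)=x\sim N(0,I_d)$, with noise $N(0,1-\|\theta\|^2)$. The two arms give the same information, and $OPT=\sqrt{2/\pi}\,\|\theta\|$. Compare $\theta=0$ with $\theta$ uniform on $\{\pm3\eps/\sqrt d\}^d$, for which $OPT>2\eps$. With $\theta'$ an independent copy, a Gaussian integral gives
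\[
1+\chi^2=\E(1-\theta^T\theta')^{-T}\le\E\, e^{2T|\theta^T\theta'|}.
\]
Since $\theta^T\theta'$ is sub-Gaussian at scale $9\eps^2/\sqrt d$, this is at most $1.01$ for $T\le c\sqrt d/\eps^2$.

\section{Computational Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose such an algorithm exists. Given the dimension $k$ of the challenge, let $d=\lceil k^{2/\alpha}\rceil\ge k^8$, $p=d-1$ and $T=\lfloor d/4\rfloor$. The algorithm's error is then at most $k^{-2}$. Residues modulo $1$ are taken in $[-\frac12,\frac12)$.

\emph{Two instances.} Draw $v\sim N(0,\frac{4k}pI_p)$. With probability $1-o(1)$ we have $\|v\|/\sqrt k=2+O(k^{-3})$; call such $v$ typical. The context is $x=(g,\sqrt{12}\,\zeta)$ with $g\sim N(0,I_p)$. Put $t=g^Tv$. In instance $0$, $\zeta$ is uniform and independent of $g$. In instance $1$, $\zeta=t+e\bmod1$ with $e\sim N(0,k^{-2})$. In both,
\[
\phi(x,1)=-\phi(x,2)=x,\qquad\theta=k^{-1/2}(v,-1/\sqrt{12}),
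\]
and the noise is $N(0,1)$. Thus $OPT=\E|t-\zeta|/\sqrt k$.

For typical $v$, both are sub-Gaussian instances. Indeed, $\zeta$ is bounded and $\|\theta\|\le3$. Moreover $\|\E[xx^T]-I\|_{\rm op}\to0$, because $(t/\|v\|,\zeta)$ converges in law to an independent normal and uniform pair.

\emph{Their values differ.} In instance $0$, averaging over $\zeta$ gives
\[
\E|t-\zeta|=\E|t|+\E[(\tfrac12-|t|)_+^2]\ge\E|t|+c/\sqrt k .
\]
In instance $1$, $t-\zeta=\mathrm{round}(t+e)-e$. The function $s\mapsto\Pr(|t+e|>s)$ is convex on $[0,\infty)$, so
\[
\E|\mathrm{round}(t+e)|=\sum_{j\ge0}\Pr(|t+e|>j+\tfrac12)\le\E|t+e| .
\]
Hence $\E|t-\zeta|\le\E|t|+2/k$. Let $\mu=2\sqrt{2/\pi}$. For typical $v$, we get $OPT\ge\mu+c/k$ in instance $0$ and $OPT\le\mu+O(k^{-3/2})$ in instance $1$. Comparing the estimate with $\mu+k^{-5/4}$ therefore identifies the instance with probability $2/3-o(1)$.

\emph{The simulation.} We place the challenge secret in directions orthogonal to all labeled contexts. Draw a standard Gaussian matrix $G\in\R^{T\times p}$, whose rows will be the labeled vectors $g_i$. Draw the component $v_\parallel$ of $v$ in the row space of $G$, and the length $R$ of its component in $\ker G$, from their correct laws. Since $R^2\sim\frac{4k}p\chi^2_{p-T}$, we have $R^2\ge k$ with probability $1-o(1)$. Abort otherwise.

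Draw a uniformly random orthonormal frame $(J,j)$ of $k+1$ vectors in $\ker G$, where $J\in\R^{p\times k}$. Set
\[
v_0=v_\parallel+\sqrt{R^2-k}\;j,\qquad v=v_0+\sqrt k\,Js .
\]
Here $s$ is the challenge secret, or any unit vector if the source is null. The simulator knows $v_0$ but not $v$. For every unit $s$, the vector $v-v_\parallel$ is uniform on the sphere of radius $R$ in $\ker G$. So, up to total variation $o(1)$, the vector $v$ has the required Gaussian law and is independent of $G$.

Since $Gv=Gv_0$ is known, the simulator generates the labeled rounds exactly as in instance $1$. For each unlabeled context it takes a challenge sample $(h,\zeta')$ and a fresh $g'\sim N(0,I_p)$, and sets
\[
g=Jh+(I-JJ^T)g',\qquad\zeta=\zeta'+g^Tv_0\bmod1 .
\]

If the source is planted, then $\zeta=g^Tv+e\bmod1$, and the algorithm sees instance $1$.

If the source is null, the unlabeled contexts follow instance $0$ and are independent of everything else. It remains to compare the labeled rounds. In both instances they are the same function of $(G,\tilde y,\zeta_1,\dots,\zeta_T)$, where $\tilde y=Gv/\sqrt k+N(0,I_T)$: the $i$th reward is $\pm(\tilde y_i-\zeta_i/\sqrt k)$, with the sign set by the arm pulled. The pair $(G,\tilde y)$ has the same law in both.

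With probability $1-o(1)$ we have $GG^T\succeq\frac p8I$, and then $Gv$ has covariance at least $\frac k2I$ given $G$. Given $(G,\tilde y)$, it is Gaussian with covariance at least $(2/k+1/k)^{-1}I=\frac k3I$. It is therefore the sum of $N(0,\frac k3I)$ and an independent vector. A variable $N(0,k/3)$ modulo $1$ is within total variation $O(e^{-ck})$ of uniform. So $(\zeta_1,\dots,\zeta_T)$ is within $O(Te^{-ck})=o(1)$ of being uniform and independent of $(G,\tilde y)$. Averaged over $v$, the algorithm's view is thus within $o(1)$ of instance $0$.

The simulation runs in time polynomial in $k$ and distinguishes the two sources with advantage $1/3-o(1)$. This contradicts the assumption.
\end{proof}

\section{Auxiliary Facts}

\begin{fact}[Inequalities of Bernstein and V.~Markov, see~\cite{Tim}]\label{fact:bern}
If $q$ has degree at most $D$ and $|q|\le M$ on $[-1,1]$, then $|q'(t)|\le DM/\sqrt{1-t^2}$ and $|q^{(j)}(0)|\le D^jM$. If $h$ is bounded and continuous on $\R^K$ with Fourier transform supported in $[-B,B]^K$, then $\sup|\partial_ah|\le B\sup|h|$ for every $a$.
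\end{fact}

\begin{fact}[Theorems of Jackson and Bernstein, see~\cite{Tim}]\label{fact:jackson}
Every $1$-Lipschitz function on $[-1,1]$ is uniformly within $C/D$ of a polynomial of degree $D\ge1$. For $\max(t,0)$, the error of every such polynomial is at least $c/D$.
\end{fact}

\begin{fact}[Polarization]\label{fact:polar}
If a symmetric $k$-linear form satisfies $|A[w^{\otimes k}]|\le M$ on the unit ball of a norm, then $|A[w_1,\dots,w_k]|\le(k^k/k!)M\le e^kM$ for all $w_i$ in that ball.
\end{fact}

\begin{fact}[Nisan and Szegedy~\cite{NS}]\label{fact:or}
A real polynomial that is within $1/3$ of $\mathrm{OR}$ on $\{0,1\}^K$ has degree at least $c\sqrt K$.
\end{fact}

\begin{fact}[Hahn--Banach duality, as used in~\cite{LNS,CL}]\label{fact:dual}
Let $h$ be continuous on a compact cube, with best uniform error $\mathcal E$ among polynomials of total degree at most $L$. Then there are probability measures $\nu_0,\nu_1$ on the cube, with equal moments up to total degree $L$, such that $\E_{\nu_1}[h]-\E_{\nu_0}[h]=2\mathcal E$.
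\end{fact}

\end{document}
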